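\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\T{{\mathbb T}}
\def\eps{\varepsilon}
\def\rk{\operatorname{rk}}

\title[Phase locking in large WDM PONs]{Phase Locking Can Invalidate the Mean Field Capacity Formula for Large WDM Passive Optical Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A wavelength division multiplexing (WDM) passive optical network with tunable transmitters is a multiserver polling system with server limits and grant limits. Antunes, Fricker, Robert and Roberts derived a formula for its large system capacity from a mean field assumption. We prove that the assumption and the formula can both be false. Consider random polling, constant switch overheads, one transmitter per unit and grants of one packet. Suppose that all but a small fraction of the units are identical and receive light Poisson traffic, with a packet duration slightly above a multiple, possibly zero, of the overhead. Then, for every limiting ratio of wavelengths to units in $(0,1)$ and every initial state, a large network phase locks: in the long run, nearly all wavelengths switch at nearly the same instants. Up to an arbitrarily small error, the capacity of a remaining unit is given by a new explicit formula, provided its visit duration is not close to a multiple of that overhead. It can lie on either side of the mean field value. In this regime the mean field formula overestimates capacity even when the units differ only in their arrival rates.
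\end{abstract}

\maketitle

\section{Introduction}
In a passive optical network (PON), $N$ optical network units (ONUs) share a fibre and a central scheduler tells each of them when to transmit. With wavelength division multiplexing (WDM) the fibre carries $L$ wavelengths. An ONU with a tunable transmitter can use any wavelength, but only one at a time. The wavelengths are thus the servers of a polling system in which a queue admits one server, a visit removes at most a fixed grant of data, and every visit costs a switch overhead.

The basic question is which loads this system can carry. Antunes, Fricker, Robert and Roberts~\cite{AFRR} proposed an answer for large $N$ and $L$. Their mean field assumption is that the vacations between visits become independent, with the same mean $\theta$ at all ONUs. Suppose ONU $i$ has overhead $\Delta_i$, receives $\lambda_i$ packets of duration $d_i$ per unit time, and may send one packet per visit. Their stability condition can then be written
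\begin{equation}\label{eq:MF}
\lambda_i(\Delta_i+d_i+\theta)<1\ \text{ for all } i,\qquad\text{where}\quad
\sum_{k=1}^N\frac{(1-\lambda_kd_k)\,\theta}{\Delta_k+\theta}=N-L .
\end{equation}
They found it accurate in simulations, established the mean field property for a symmetric Markovian model without overhead, and left the case of positive overhead open.

This paper shows that \eqref{eq:MF} is not, in general, the large system limit. It fails on an open set of parameters, with Poisson traffic and random polling, because the wavelengths synchronize spontaneously.

\paragraph*{Related work}
Stability conditions for multiserver polling are known with grant limits alone, see Fricker and Ja\"ibi~\cite{FJ}, and with server limits alone, see Down~\cite{Down}. Their combination is presented as an open problem in~\cite{AFR}. For slotted Aloha, Bordenave, McDonald and Prouti\`ere~\cite{BMP} proved that a mean field stability region is asymptotically exact.

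It is known that decoupling can fail in steady state when the mean field dynamics oscillate. Examples are given by Bena\"im and Le Boudec~\cite{BL} and by Cho, Le Boudec and Jiang~\cite{CLJ}. Rybko, Shlosman and Vladimirov~\cite{RSV} constructed a closed priority network whose infinite limit oscillates at high load, from suitable initial states. They remark that the strongest form of counterexample would concern the steady state of the finite networks. The results below are of that form, for a different model.

Morris and Wang~\cite{MW} observed that polling servers cluster when they follow the same route. Here the servers have no route in common and cluster only in time. The mechanism is akin to bus bunching~\cite{NP} and to the synchronization of routing timers~\cite{FloJ}. The plan of comparing the exponential costs of entering and leaving a set comes from Freidlin and Wentzell~\cite{FW}.

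\vspace{2mm}
\noindent
{\em Phase Locking in Polling Systems}: Suppose the overhead is $1$ and most visits are empty. Each wavelength then switches once per unit time, and so has a phase on the circle. When many wavelengths switch in quick succession, the first choose among ONUs that have waited long, while the last often choose ONUs that have just been released. The leaders therefore find packets more often. If a packet retards the phase slightly, the leaders fall back and the group contracts.

Let $L/N\to s\in(0,1)$. Assume that all but a small fraction of the ONUs have overhead $1$, light Poisson traffic of a common rate, and a common packet duration slightly above an integer $m\ge0$. These parameters stay fixed as $N$ grows. Stability is understood as sublinear growth of the backlog. We prove the following for large $N$.
\begin{itemize}
\item From any initial state, nearly all phases lie in one short arc, except for a fraction $e^{-N}$ of the time (Theorem~\ref{th:lock}).
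\item For a remaining ONU with $\Delta_i+d_i$ not close to an integer, the maximal packet rate is, up to an arbitrarily small error,
\[
\Big(\lceil\Delta_i+d_i\rceil+\frac1{e^{s/(1-s)}-1}\Big)^{-1}
\quad\text{instead of}\quad
\Big(\Delta_i+d_i+\frac{1-s}{s}\Big)^{-1}
\]
(Theorem~\ref{th:cap}).
\item If all ONUs have the same overhead and packet duration, \eqref{eq:MF} overestimates capacity by a factor bounded away from $1$ (Theorem~\ref{th:same}).
\end{itemize}

Section~\ref{sec:model} defines the model and estimates the probability that a wavelength finds a packet. Section~\ref{sec:large} states the locking theorem and derives the capacity results from it. The theorem itself is proved in Section~\ref{sec:proof}. Section~\ref{sec:eval} compares the two formulas and Section~\ref{sec:conc} concludes.

\section{Multiserver polling model}\label{sec:model}

\subsection{Notation and assumptions}
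Let $L=L_N$ with $L/N\to s\in(0,1)$. A wavelength that completes a visit makes a \emph{poll}. It releases its ONU and selects uniformly one of the $K=N-L+1$ \emph{eligible} ONUs, those not attended by another wavelength. Simultaneous polls are made in order of wavelength index. If the selected ONU $i$ has packets waiting, the oldest is removed, and the visit is \emph{full} and lasts $\Delta_i+d_i$. Otherwise the visit is \emph{empty} and lasts $\Delta_i$. This is the random polling model of~\cite{AFRR} with one transmitter per ONU and grants of one packet. An ONU is \emph{stable} if its backlog is almost surely $o(t)$, and \emph{saturated} if its backlog almost surely grows linearly.

Fix integers $m\geq0$ and $D\geq m+2$. There are two kinds of ONU.
\begin{itemize}
\item \emph{Ordinary} ONUs have $\Delta_i=1$, $d_i=m+\eps$ and independent Poisson arrivals of rate $\lambda$.
\item At most $\alpha N$ ONUs are \emph{special}. They have any parameters with $1/D\le\Delta_i\le\Delta_i+d_i\le D$, and any arrival processes with almost sure rates $\lambda_i$. These arrivals are independent of the ordinary arrivals and of the random choices, and we condition on them.
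\end{itemize}
We say that a statement holds \emph{in the resonant regime} if there is $\eps_0>0$ with the following property. For all $\lambda,\eps\in(0,\eps_0)$ there are $\alpha>0$ and $N_0$ such that the statement holds for all $N\geq N_0$, all choices of special ONUs and all initial states.

All estimates below are made in this regime. Auxiliary parameters such as $\delta,\eta,w,\tau,a$ are fixed before $\eps_0$. The constants $c,C>0$ depend only on $s$ and $D$, and may change from line to line. Write
\[
q=1-1/K,\qquad \kappa=(N-L)/L,\qquad \nu=N/\eps,\qquad h=\lambda\eps .
\]

The \emph{phase} $x_j(t)\in\T=\R/\Z$ of wavelength $j$ is the time of its first poll in $[t,\infty)$, modulo $1$. Distance on $\T$ is denoted by $\|\cdot\|$. A \emph{lift} of $x\in\T^L$ is a vector of $\R^L$ congruent to it. \emph{Round} $r$ is the interval $[r,r+1)$. An interval of length $u$ contains at least $L(u/D-1)$ polls, and a wavelength makes at most $D$ polls per round.

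Empty visits to ordinary ONUs are \emph{regular}. They leave the phase unchanged. All other visits, and those in progress at time $0$, are \emph{irregular}. Let $X[I]$ be the number of irregular visits that meet the interval $I$. A full visit to an ordinary ONU adds $\eps$ to the phase.

We use two standard bounds. Let $\zeta_n$ be adapted variables that are conditionally Bernoulli or Poisson with means $\bar\zeta_n$, and let $g_n\in[-1,1]$ be predictable. For $0<u\le2V$,
\begin{gather}
\P\Big(\sum g_n(\zeta_n-\bar\zeta_n)\geq u,\ \sum|g_n|\bar\zeta_n\le V\Big)\le e^{-u^2/(4V)},\label{eq:M1}\\
\E\exp\Big(\tfrac12\sum\bar\zeta_n-\sum\zeta_n\Big)\le1.\label{eq:M2}
\end{gather}
They follow from the supermartingale $\exp\sum(tg_n\zeta_n-\bar\zeta_n(e^{tg_n}-1))$, with $t=u/(2V)$ and $tg_n=-1$ respectively. They also hold for counting processes with an intensity.

The ``law of large numbers'' includes the version for martingale differences bounded in $L^2$, applied along residue classes when these are revealed with a fixed delay. A quantity has \emph{rate at most} $\eta$ if, almost surely, its total over $[t',t]$ is at most $\eta(t-t')+o(t)$, uniformly in $t'\le t$.

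\subsection{Backlog of the ordinary ONUs}
Let $Q_i(t)$ be the number of packets waiting at ONU $i$, and $Q(t)$ the sum over ordinary ONUs.

\begin{proposition}\label{pr:back}
The following hold in the resonant regime.
\begin{enumerate}
\item[(a)] $\E e^{Q(t)}\le C^N$ for $t\geq CQ(0)$.
\item[(b)] The ordinary ONUs are stable, and irregular visits have rate at most $C(\lambda+\alpha)N$.
\item[(c)] Let $B_r$ be events determined by time $r+T$, for a fixed $T$. Suppose that, given the past at time $r$, $B_r$ has probability at most $p$ whenever $Q(r)\le u$. Then the $B_r$ occur at rate at most $p+C^Ne^{-u/2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $S$ be a set of ordinary ONUs, of which $n$ are non-empty at time $0$. Let $Y$ of these $n$ be selected during $[0,2D)$. There are at least $L$ polls in $[D,2D)$, and at each of them at least $n-Y$ are eligible and not yet selected. The compensator of $Y$ is thus at least $L(n-Y)/K$. By \eqref{eq:M2} and Jensen's inequality, $\E e^{-2Y}\le\E e^{-Y}\le e^{-cn}$. Separating the arrivals by the Cauchy--Schwarz inequality gives, for small $\lambda$ and a constant $b<1$,
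\[
\E\prod_{i\in S}e^{Q_i(2D)}\le e^{-cn/2+C\lambda|S|}\prod_{i\in S}e^{Q_i(0)}
\le\prod_{i\in S}\big(be^{Q_i(0)}+2\big).
\]
As this holds for every $S$, we can expand the product and iterate. We get $\E e^{Q(2Dk)}\le\prod_i(b^ke^{Q_i(0)}+C)$, which gives (a).

For large $k$ the last product is at most $\frac14e^{Q(0)}+C^N$. So $U(r)=e^{Q(r)/2}$ is bounded in $L^2$, and the conditional mean of $U(r+2Dk)$ at time $r$ is at most $\frac12U(r)+C^N$. Hence $U(r)=o(r)$ and, by the law of large numbers, $\sum_rU(r)$ has rate at most $2C^N$. The integers $r$ with $Q(r)>u$ therefore have rate at most $2C^Ne^{-u/2}$, and (c) follows from the law of large numbers.

Finally, $Q(t)=o(t)$. The number of irregular visits begun in $[t',t]$ is at most $Q(t')+\alpha ND(t-t'+1)$ plus the number of ordinary arrivals. This proves (b).
\end{proof}

\subsection{Probability of finding a packet}
Given $x\in\T^L$, list the real numbers congruent to the $x_j$ as a non-decreasing sequence $(z_k)_{k\in\Z}$, with ties ordered by wavelength index. Thus $z_{k+L}=z_k+1$. If the entry $z_k$ belongs to wavelength $j$, define
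\begin{equation}\label{eq:v}
v_j(x)=v(k)=\sum_{l\geq0}\frac{q^l}{K}(z_k-z_{k-l})=\sum_{l\geq1}q^l(z_{k-l+1}-z_{k-l}).
\end{equation}
If the phases were frozen, this would be the mean vacation of the ONU selected by $j$. Clearly $0\le v_j\le C$. Summing $v(k)=q(v(k-1)+z_k-z_{k-1})$ over a period shows that \emph{the average of the $v_j$ is $\kappa$}.

Put $\beta_l=q^l/(1-q^L)-\kappa$, so that $c/L\le\beta_{l-1}-\beta_l\le C/L$ for $1\le l\le L$. Let $y$ be a lift of $x$ in a half-open interval of length $1$, and let $\rk(j)$ be the rank of $y_j$. For any real $p$,
\begin{equation}\label{eq:rank}
v_j(x)=\kappa+\beta_{\rk(j)}+(y_j-p)+O\Big(\frac1L\sum_i|y_i-p|\Big).
\end{equation}
To see this, write $z_k=p+\lfloor(k-1)/L\rfloor+e_k$, where $(e_k)$ is periodic and lists the $y_i-p$. For $1\le k\le L$ the integer part contributes $q^k/(1-q^L)$ to \eqref{eq:v}. The rest contributes $e_k$ minus an average of $e_1,\dots,e_L$ with weights at most $C/L$.

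Let $t_1\le t_2\le\cdots$ be the times of the polls. Let $Z_n$ be the number of non-empty ordinary ONUs eligible at poll $n$, and $\xi_n$ the indicator that one of them is selected. Its conditional mean is $\pi_n=Z_n/K$. Let $\iota_j(r)$ indicate that $j$ makes a poll in round $r$. Write $\xi_j(r)$ and $\pi_j(r)$ for the values at its first such poll, or $0$ if there is none. Set
\[
\mathcal E(r)=\max_j\big|\pi_j(r)-\lambda\,\iota_j(r)\big(1+v_j(x(r))\big)\big| .
\]

In Section~\ref{sec:enter} we also need a system \emph{with insertions}. There, when a poll selects an empty ordinary ONU, a packet may be created and sent in that visit. This happens with a probability at most $\lambda$ that depends on the past phases. Inserted packets are not counted in $\xi_n$.

\begin{proposition}\label{pr:avg}
For $\tau\geq1$ and $a\in(0,1)$ there is $c_1>0$ such that the following holds in the resonant regime, with or without insertions. Let $R=\lceil\tau/h\rceil$. If $Q(0)\le c_1\nu$, then with probability at least $1-e^{-c_1\nu}$,
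\begin{equation}\label{eq:avg}
\eps\sum_{r<R}\mathcal E(r)\le a\qquad\text{and}\qquad X[0,R)\le C\tau\nu .
\end{equation}
\end{proposition}

\begin{proof}
Let $a'$ be a small constant multiple of $a$, and assume $Q(0)\le a'\nu$. Call an event \emph{likely} if it fails with probability at most $e^{-c'\nu}$, where $c'>0$ depends only on $s,D,\tau,a$. Sums are over the polls in $[0,R)$. Note that $\lambda NR\le2\tau\nu$ and that $R$ does not depend on $N$.

\emph{Collisions.} Let $A$ be the number of ordinary packets present at time $0$ or arriving before $R$. Since $\sum\xi_n\le A$, it is likely by \eqref{eq:M1} and \eqref{eq:M2} that $A$, $\sum\pi_n$ and the number of insertions are at most $C\tau\nu$. At most $\alpha NDR$ polls select a special ONU, so the bound on $X$ follows.

A packet that spends time $u$ at the head of its queue is at an eligible ONU for all but the first $D$ units of this time. It is thus counted in $Z_n$ for at least $L(u/D-2)$ polls. If $Y(t)$ is the number of non-empty ordinary ONUs, summing over packets gives
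\[
\int_0^RY(t)\,dt\le2DA+\frac{DK}{L}\sum\pi_n\le C\tau\nu .
\]
Call an arrival at a non-empty ordinary ONU a \emph{collision}. Collisions have intensity $\lambda Y(t)$ and $\lambda$ is small, so it is likely that there are at most $a'\nu$ of them.

\emph{A linear recursion.} Declare each ordinary arrival at the first subsequent poll at which its ONU is eligible, and let $\zeta_n$ arrivals be declared at poll $n$. Undeclared arrivals have no influence on the past polls. So, in the filtration that records only declared arrivals, selections and insertions, $\zeta_n$ is conditionally Poisson with a predictable mean $\lambda\ell_n$. With $t_0=0$, we have $\ell_n=(K-1)(t_n-t_{n-1})+1$, except for corrections due to special ONUs and irregular visits. Their absolute values sum to at most $\alpha NR+DX[0,R)$.

A packet that arrives without colliding starts to be counted in $Z_n$ exactly when it is declared. Any other packet starts to be counted at most once. Hence, with $Z_0=\xi_0=\pi_0=0$,
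\[
Z_n=Z_{n-1}-\xi_{n-1}+\zeta_n+b_n,\qquad \sum|b_n|\le3a'\nu .
\]
Define $\hat v_0=0$, $\hat v_n=q(\hat v_{n-1}+t_n-t_{n-1})$ and $e_n=Z_n-K\lambda(1+\hat v_n)$. Then
\[
e_n=qe_{n-1}+f_n,\qquad f_n=(\zeta_n-\lambda\ell_n)-(\xi_{n-1}-\pi_{n-1})+b'_n,\qquad\sum|b'_n|\le4a'\nu .
\]

Let $F_r$ be the largest value of $|\sum f_n|$ over runs of consecutive polls in round $r$. Specify in each round a sign, and a run by the positions of its endpoints within the round. The number of such choices is polynomial in $N$. Each choice gives predictable weights for $\zeta_n-\lambda\ell_n$ and for $\xi_n-\pi_n$, and the shift of index costs at most $2$ per round. By \eqref{eq:M1} with $u=a'\nu$ and $V=C\tau\nu$, it is likely that $\sum_rF_r\le7a'\nu$.

Now $e_n=q^ne_0+\sum_{k\le n}q^{n-k}f_k$. By summation by parts, round $r'$ contributes at most $Ce^{-c(r-r')}F_{r'}$ to this sum when $t_n$ is in round $r$. Therefore
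\begin{equation}\label{eq:e}
\eps\sum_{r<R}\ \max_{t_n\in[r,r+1)}|\pi_n-\lambda(1+\hat v_n)|\le\frac{C\eps}{K}\Big(K\lambda+\sum_rF_r\Big)\le Ca' .
\end{equation}

\emph{Freezing the phases.} Let $n$ be the first poll of $j$ in round $r$. We have $\hat v_n=\int_0^{t_n}q^{J(u)}du$, where $J(u)$ counts the polls $k\le n$ with $t_k>t_n-u$. Likewise $v_j(x(r))=\int_0^\infty q^{J'(u)}du$, where $J'$ is the same count for the sequence $z$ built from $x(r)$. Both counts are at least $L(u/D-1)$. A wavelength with no irregular visit meeting $[r-u,r+1)$ contributes equally to both, and any other contributes at most $D(u+1)$ to either. Thus
\[
|\hat v_n-v_j(x(r))|\le Ce^{-cr}+\frac CN\int_0^\infty e^{-cu}X[r-u,r+1)\,du .
\]
The sum of the right hand side over $r<R$ is at most $C+CX[0,R)/N\le C\tau/\eps$. With \eqref{eq:e}, this gives $\eps\sum\mathcal E(r)\le Ca'+C\lambda\tau\le a$.
\end{proof}

\section{Large system asymptotic}\label{sec:large}

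\subsection{Phase locking}
Call $x\in\T^L$ \emph{$\delta$-locked} if all but at most $\delta L$ of its coordinates lie in an arc of length $\delta$.

\begin{theorem}\label{th:lock}
Let $\delta>0$. In the resonant regime,
\[
\limsup_{t\to\infty}\P\big(x(t)\text{ is not $\delta$-locked}\big)\le e^{-N},
\]
and the integers $r$ such that $x(r)$ is not $\delta$-locked have rate at most $e^{-N}$.
\end{theorem}

Polls thus come in bursts, one per unit time, that are common to all ONUs. The proof is in Section~\ref{sec:proof}. We first draw the consequences.

\subsection{Traffic capacity}
Define
\[
\theta^*=\frac{1}{e^{s/(1-s)}-1},\qquad \lambda_i^*=\frac{1}{\lceil\Delta_i+d_i\rceil+\theta^*}.
\]
Since $0<1/b-1/(e^b-1)<1/2$ for $b>0$, we have $0<(1-s)/s-\theta^*<1/2$.

\begin{theorem}\label{th:cap}
Let $\delta>0$. In the resonant regime, every special ONU $i$ such that $\Delta_i+d_i$ is at distance at least $\delta$ from the integers is stable if $\lambda_i\le\lambda_i^*-\delta$, and saturated if $\lambda_i\geq\lambda_i^*+\delta$.
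\end{theorem}

\begin{proof}
Write $\sigma=\Delta_i+d_i$, and let $T_k$ be the start of the $k$th visit to $i$. Let $G_k$ be the number of polls from the one that ends this visit to the one that begins the next, inclusive. Given the past, $G_k$ is geometric with mean $K$. We always have $T_{k+1}-T_k\le D(2+G_k/L)$. Put $H_k=\lceil\sigma\rceil+\lfloor G_k/L\rfloor$. Its mean $\bar H=\lceil\sigma\rceil+\sum_{l\geq1}q^{lL-1}$ tends to $1/\lambda_i^*$.

Take a small $\eta<\delta$ and $M=\eta^{-1/4}$. For each $\eta$-locked configuration fix an arc as in the definition. Visit $k$, begun in round $r$, is \emph{typical} if
\begin{enumerate}
\item[(i)] $x(r)$ is $\eta$-locked and $T_k$ modulo $1$ lies in its arc;
\item[(ii)] $X[r,r+M+D+3]\le\eta L$;
\item[(iii)] $G_k/L$ is at most $M$ and at distance at least $\sqrt\eta$ from the integers.
\end{enumerate}
In that case, during the interval in (ii), all but $2\eta L$ wavelengths poll exactly once within $\eta$ of each point of $T_k+\Z$, and at no other time. The others make at most $CM\eta L<\sqrt\eta L$ polls. A full visit ends strictly between the bursts numbered $\lceil\sigma\rceil-1$ and $\lceil\sigma\rceil$. Counting $G_k$ polls from there gives
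\[
|T_{k+1}-T_k-H_k|\le\eta .
\]
An empty visit ends earlier, so it satisfies $T_{k+1}-T_k\le H_k+\eta$.

We next bound the rate of atypical visits, recalling that $i$ has at most $D$ visits per round. In a locked round, at most $\eta L+\alpha ND$ polls fall outside the arc, and each selects $i$ with probability at most $1/K$. By Theorem~\ref{th:lock}, (i) thus fails at rate at most $De^{-N}+C(\eta+\alpha)$. By Proposition~\ref{pr:back}(b), (ii) fails at rate at most $CM(\lambda+\alpha)/\eta$. Condition (iii) fails at rate at most $C\sqrt\eta$. The total is at most $C\sqrt\eta$. Since $\sum(2+G_k/L)^2$ has rate at most $C$, the Cauchy--Schwarz inequality shows that the sum of $T_{k+1}-T_k+H_k$ over atypical visits has rate at most $C\eta^{1/4}$.

Let $V[t',t]$ count the visits begun in $[t',t]$, and $V^f(t)$ the full visits begun by time $t$. The law of large numbers for the $H_k$ now gives, uniformly in $t'\le t$,
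\begin{align*}
(\bar H+\eta)\,V[t',t]&\geq(1-C\eta^{1/4})(t-t')-o(t),\\
(\bar H-\eta)\,V^f(t)&\le(1+C\eta^{1/4})\,t+o(t).
\end{align*}
For small $\eta$, the second inequality bounds the throughput by $\lambda_i^*+\delta/2$, which proves saturation. Every visit since the queue was last empty removes a packet. The first inequality, applied from that time or from time $0$, therefore proves stability.
\end{proof}

\subsection{ONUs that differ only in load}
In the simulations of~\cite{AFRR} all ONUs have the same overhead and packet duration. Theorem~\ref{th:cap} does not cover this case, where capacity depends on the order of the polls inside a burst. The mean field capacity is then close to $1/(m+1/s)$.

\begin{theorem}\label{th:same}
There is $c_0>0$, depending only on $s$ and $m$, such that the following holds in the resonant regime. If the special ONUs also have $\Delta_i=1$ and $d_i=m+\eps$, then each of them with $\lambda_i\geq(1-c_0)/(m+1/s)$ is saturated.
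\end{theorem}

\begin{proof}
Take $D=m+2$. A wavelength now polls at most once per round. Let $O_j(x)$ be the number of wavelengths that $j$ would pass in the ordered sequence $z$ if $x_j$ were increased by $\eps$, and let $\bar O=L^{-2}\sum_jO_j$. We first show that
\begin{equation}\label{eq:over}
\sum_{r<t}\bar O(x(r))\geq ct-o(t).
\end{equation}

Let $\ell_{kj}\in[0,1]$ be the gap in $z$ from an entry of wavelength $k$ to the next entry of $j$, so that $\ell_{kj}+\ell_{jk}=1$. Put
\[
\Phi=\sum_{k<j}\ell_{kj}\ell_{jk},\qquad \Gamma_j=\sum_{k\neq j}(\ell_{jk}-\ell_{kj}).
\]
If $x_j$ alone increases by $\eps$, the term $\ell_{kj}\ell_{jk}$ increases by at most $\eps(\ell_{jk}-\ell_{kj})$, plus $2\eps$ if $j$ passes $k$. If both phases increase, the term is unchanged and the two bounds have a non-negative sum. So, with $\Gamma_j$ and $O_j$ evaluated at $x(r)$,
\[
\Phi(x(r+1))-\Phi(x(r))\le\eps\sum_j\xi_j(r)(\Gamma_j+2O_j)+C\eps\alpha L^2 .
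\]
Sum over $r<t$. As $\Phi$ is bounded, the left side is $o(t)$. By the law of large numbers, $\xi_j(r)$ can be replaced by $\pi_j(r)$.

Fix a small $\eta$. Apply Proposition~\ref{pr:avg}, with $\tau=1$ and $a=\eta$, to every window of $R$ rounds. With Proposition~\ref{pr:back}(c), this shows that $\sum\mathcal E(r)$ has rate at most $2\eta\lambda$. A wavelength misses a round only during an irregular visit. After division by $hL^2$ we obtain
\[
0\le\sum_{r<t}\Big(\frac1{L^2}\sum_j(1+v_j)\Gamma_j+C\bar O\Big)+C(\eta+\lambda+\alpha/\lambda)\,t+o(t).
\]
If $x(r)$ is $\eta$-locked, take the lift that starts at the beginning of the arc. For $j$ in the arc, $\Gamma_j/L=2\rk(j)/L-1+O(\eta)$, and $v_j=\kappa+\beta_{\rk(j)}+O(\eta)$ by \eqref{eq:rank}. Since $\beta_l$ decreases by at least $c/L$ at each step, $L^{-2}\sum(1+v_j)\Gamma_j\le-c+C\eta$. Theorem~\ref{th:lock} now gives \eqref{eq:over}.

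Fix an ONU $i$. If its $k$th visit is begun by $j$ in round $r$, put $O^k=O_j(x(r))$. Consider another wavelength with no irregular visit meeting $[r,r+D+1]$. It polls once during the visit if the visit is empty. If the visit is full it polls $m+1$ times, and once more if it is counted in $O^k$. Each visit is followed by $G_k$ further polls, as in the previous proof, and there are at most $L(t+1)$ polls by time $t$. Hence, summing over the visits begun by time $t$,
\begin{equation}\label{eq:count}
Lt\geq\big(K+(m+1)(L-1)\big)V^f(t)+\sum_kO^k-C(\lambda+\alpha)Nt-o(t).
\end{equation}

Up to $o(t)$, $\sum_kO^k$ is the sum of $O_j(x(r))/K$ over the polls at which $i$ is eligible. Given the past at time $r-D$, with probability at least $q^{L(D+1)}\geq c$ the ONU is not selected in $[r-D,r+1)$. It is then eligible throughout round $r$, and this round contributes at least
\[
(L^2/K)\,\bar O(x(r-D))-CX[r-D,r+1].
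\]
By \eqref{eq:over} and the law of large numbers, $\sum_kO^k\geq cLt-o(t)$. Insert this in \eqref{eq:count}, and note that $(K+(m+1)(L-1))/L\to m+1/s$.
\end{proof}

\begin{corollary}
Let $s\in(0,1)$. There are networks with two classes of ONUs in fixed positive proportions, fixed parameters, Poisson arrivals and a common overhead, such that for all large $N$ condition \eqref{eq:MF} holds and one class is saturated. The classes may be taken to differ only in arrival rate. There are also such networks, with two packet durations, in which \eqref{eq:MF} fails and all ONUs are stable.
\end{corollary}

\begin{proof}
When all $\lambda_kd_k\le1$, the equation in \eqref{eq:MF} gives $\theta=(1-s)/s+O(\lambda+\alpha)+o(1)$. For the first claim, use Theorem~\ref{th:same} with $\lambda_i=(1-c_0/2)/(m+1/s)$. For the second, take $\Delta_i=1$ and $d_i<1$ so close to $1$ that $2+\theta^*<d_i+1/s$. Choose $\lambda_i$ strictly between the reciprocals of these two numbers, and use Theorem~\ref{th:cap} and Proposition~\ref{pr:back}(b).
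\end{proof}

\section{Proof of Phase Locking}\label{sec:proof}
By Proposition~\ref{pr:avg}, phase $j$ drifts at speed $h(1+v_j)$. Following this drift is not enough, since evenly spread phases and evenly spaced equal clusters are equilibria. We show instead that a locked set can be entered at a cost that is an arbitrarily small multiple of $\nu$, whereas leaving it costs a fixed multiple of $\nu$.

Put $y^*=-\beta_L$, which tends to $(1-s)/s-\theta^*\in(0,1/2)$. By \eqref{eq:rank}, a wavelength at distance $y^*$ behind a single cluster is in unstable equilibrium. Fix a small $w>0$. A point $p\in\T$ is a \emph{centre} of $x$ if
\[
\sum_j\|x_j-p\|^2\le w^3L .
\]
Relative to $p$, wavelength $j$ is \emph{stray} if $\|x_j-p-y^*\|\le y^*/2$, and \emph{trapped} if $\|x_j-p-y^*\|\le w^{2/3}$. Let $\mathcal L$ be the set of configurations that have a centre with at most $w^4L/2$ strays. Every $x\in\mathcal L$ is $2w$-locked.

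\subsection{Entering the locked set}\label{sec:enter}

\begin{proposition}\label{pr:enter}
For every $c_2>0$ there are $\tau',c_3>0$ such that, in the resonant regime, $Q(0)\le c_3\nu$ implies $\P(x(R')\in\mathcal L)\geq e^{-c_2\nu}$, where $R'=\lceil\tau'/h\rceil$.
\end{proposition}

\begin{proof}
Take a small $\eta$, and set $a=\eta^2$ and $\tau'=\eta^{-3/2}$. Let $c_3$ be the constant that Proposition~\ref{pr:avg} gives for $\tau'$ and $a$. We construct a measure of spread that the drift essentially never increases, and then decrease it by a few insertions.

\emph{The spread.} Let
\[
\omega(u)=\kappa\Big(u-\frac{q^{-Lu}-1}{q^{-L}-1}\Big),\qquad0\le u\le1 .
\]
Then $\omega(0)=\omega(1)=0$ and $-C\le\omega''\le-c$. For $y\in\R^L$, let $F$ be the distribution function of $Y=y_J+aU$, where $J$ and $U$ are independent and uniform on $\{1,\dots,L\}$ and $[0,1]$. Set
\[
W^a(y)=\int_\R\omega(F(t))\,dt,\qquad g(t)=-\E\,\omega'(F(t+aU)),\qquad g_j=g(y_j).
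\]
Define $W^0$ in the same way with $a=0$, so that $|W^a-W^0|\le Ca$. The function $g$ is non-decreasing, bounded by $C$ and $C/a$-Lipschitz. As $F(Y)$ is uniform, $\sum_jg_j=0$. Integration by parts and the concavity of $\omega$ give, respectively,
\begin{gather}
W^a(y)=-\E\big[Y\omega'(F(Y))\big],\label{eq:W1}\\
W^a(y+u)-W^a(y)\le\frac1L\sum_j\int_0^{u_j}g(y_j+t)\,dt\qquad(u\in\R^L).\label{eq:W2}
\end{gather}
By the rearrangement inequality, \eqref{eq:W1} is the maximum of $-\E[Y\omega'(U')]$ over all couplings of $(J,U)$ with a uniform variable $U'$. So $W^a$ is convex. It is also symmetric and invariant under common translations.

Let $\Psi(x)$ be the infimum of $W^a$ over the lifts of $x$. If $y_i-y_j>1$, replacing $(y_i,y_j)$ by $(y_i-1,y_j+1)$ strictly decreases $\sum y_k^2$. By convexity and symmetry it does not increase $W^a$. The infimum is therefore attained at a window $y=(z_{k+1},\dots,z_{k+L})$. We claim that for this lift
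\begin{equation}\label{eq:key}
\frac1L\sum_jg_j\big(1+v_j(x)\big)\le Ca,\qquad\frac1L\sum_{j:\,g_j<0}g_j\le-\Psi(x)+Ca .
\end{equation}

For $n\in\Z$ let $W_n=W^0(z_{n+1},\dots,z_{n+L})=\sum_{l=0}^{L-1}\omega(l/L)(z_{n+l+1}-z_{n+l})$. The function $\omega$ is chosen so that $L(\omega(l/L)-\omega((l+1)/L))=\beta_{L-l}$. By \eqref{eq:v} and periodicity,
\[
v(n)-\kappa=\sum_{l=0}^{L-1}\beta_{L-l}(z_{n+l+1}-z_{n+l})=L(W_n-W_{n-1}).
\]
Since $\sum g_j=0$ and $W_{k+L}=W_k$, summation by parts shows that the first expression in \eqref{eq:key} equals
\[
-\sum_{l=1}^{L-1}\big(g(z_{k+l+1})-g(z_{k+l})\big)(W_{k+l}-W_k).
\]
This is at most $Ca$, because $g$ is non-decreasing and bounded, and $W_{k+l}\geq W_k-Ca$ by minimality. For the second inequality, let $y_0$ be the midpoint of the window. By \eqref{eq:W1},
\[
\Psi(x)\le\frac1L\sum_j(y_j-y_0)g_j+Ca\le\frac1{2L}\sum_j|g_j|+Ca ,
\]
and the negative $g_j$ account for half of $\sum|g_j|$.

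\emph{The insertions.} In each round $r\geq1$, compute the $g_j$ from $x(r)$. If $g_j<0$ and the first poll of $j$ in the round selects an empty ordinary ONU, insert a packet with probability $\lambda\eta$. Denote the resulting law by $\tilde\P$.

Let $\xi_j^+(r)$ indicate that this first poll starts a full visit to an ordinary ONU. Its conditional mean differs from $\lambda(1+v_j+\eta\mathbf 1_{\{g_j<0\}})$ by at most $2\mathcal E(r)+C\lambda(1-\iota_j(r)+\lambda+\alpha)$. At most $\alpha ND$ wavelengths select a special ONU in the round, and their displacements can be taken in $[0,1)$. So \eqref{eq:W2} gives
\[
\Psi(x(r+1))\le\Psi(x(r))+\frac\eps L\sum_j(g_j+C\eps/a)\,\xi_j^+(r)+C\alpha .
\]
We may assume $\eps\le a^2$, $\lambda\le a$ and $\alpha\le ah$. By \eqref{eq:key}, $\psi(r)=\tilde\E\Psi(x(r))$ satisfies
\[
\psi(r+1)\le(1-\eta h)\psi(r)+Cah+C\,\tilde\E\Big[\eps\mathcal E(r)+\frac hL\sum_j(1-\iota_j(r))\Big].
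\]
At most $DX[0,R')$ of the $\iota_j(r)$ with $r<R'$ vanish. On the event \eqref{eq:avg}, the brackets therefore sum to at most $a+C\lambda\tau'$. They always sum to at most $CR'$, so the complementary event is negligible for large $N$. Hence
\[
\psi(R')\le Ce^{-\eta\tau'}+Ca\tau'\le C\sqrt\eta .
\]
Since $\omega(u)\geq c\min(u,1-u)$, the mean distance of the $y_j$ from their median is at most $CW^0(y)$. By Markov's inequality, $\tilde\P(x(R')\in\mathcal L)\geq1/2$ if $\eta$ is small in terms of $w$.

\emph{The cost.} Observe only the selections and, when an ordinary ONU is selected, the number of packets that have joined it since its previous selection or since time $0$. An inserted packet is included in this number. These observations determine the phases.

Under $\P$, the number observed is conditionally Poisson. In rounds $r\geq1$ its mean is at least $\lambda$, so its probabilities satisfy $P_1\geq\lambda P_0$. An insertion moves mass $\lambda\eta P_0$ from $0$ to $1$. The relative entropy of this change is at most its $\chi^2$ divergence,
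\[
(\lambda\eta P_0)^2(1/P_0+1/P_1)\le2\lambda\eta^2 .
\]
The relative entropy of the observations under $\tilde\P$ with respect to $\P$ is thus $H\le2\lambda\eta^2LR'\le4\sqrt\eta\,\nu$. The standard inequality $\tilde\P(B)\log(1/\P(B))\le H+\log2$ gives $\P(x(R')\in\mathcal L)\geq\frac14e^{-8\sqrt\eta\,\nu}$. It remains to take $8\sqrt\eta<c_2$.
\end{proof}

\subsection{Evolution over one block}
From now on
\[
a=w^4,\qquad\tau=w^{-1/2},\qquad R=\lceil\tau/h\rceil,\qquad r_1=\lceil3w^{2/3}/h\rceil .
\]
A \emph{block} consists of $R$ rounds, numbered from $0$. It is \emph{good} if \eqref{eq:avg} holds in it. In a good block, for all $j$ and $r\le R$,
\begin{equation}\label{eq:comp}
\eps\sum_{r'<r}\pi_j(r')\le Chr+a .
\end{equation}
Measure the noise of wavelength $j$ after round $r_0$ by
\[
M_j(r_0)=\max_{r_0\le r\le R}\Big|\eps\sum_{r_0\le r'<r}\big(\xi_j(r')-\pi_j(r')\big)\Big| .
\]
In a given block, we say that wavelength $j$
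\begin{itemize}
\item is \emph{clean} if it selects no special ONU;
\item is \emph{calm} if $M_j(0)\le a$, and \emph{wild} if $M_j(0)>y^*/10$;
\item \emph{stalls} if $\xi_j(r)=0$ in every round $r<r_1$ with $\pi_j(r)\le1/2$;
\item is \emph{rescued} if it is trapped initially, stalls, and has $M_j(r_1)\le a$.
\end{itemize}
The drift alone need not remove trapped wavelengths. They are removed by stalling, which is rare, but much less rare than being wild.

\begin{proposition}\label{pr:block}
For small $w$, the following holds in the resonant regime. Suppose that a block is good, that $p$ is a centre of $x(0)$ with at most $aL$ trapped wavelengths, and that all but at most $aL$ wavelengths are clean and calm. Then $x(R)$ has a centre relative to which a clean wavelength is not stray in each of the following cases:
\begin{enumerate}
\item[(i)] it is calm and was not trapped initially;
\item[(ii)] it is not wild and was not stray initially;
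\item[(iii)] it is rescued.
\end{enumerate}
\end{proposition}

\begin{proof}
The phase of a clean wavelength lifts to $y_j(r)=y_j(0)+\eps\sum_{r'<r}\xi_j(r')$. Take $r_0=r_1$ in case (iii) and $r_0=0$ otherwise, and put
\[
\tilde y_j(r)=y_j(r_0)+h\sum_{r_0\le r'<r}\big(1+v_j(x(r'))\big).
\]
If $M_j(r_0)\le1$, then by \eqref{eq:comp} the wavelength sends at most $C\tau/\eps$ packets after $r_0$. It thus misses at most $C\tau/\eps$ rounds, which contribute at most $C\lambda\tau\le a$ to $\tilde y_j$. Hence
\[
|y_j(r)-\tilde y_j(r)|\le M_j(r_0)+2a\qquad(r_0\le r\le R).
\]

\emph{The cluster.} Let $B$ be the set of clean and calm wavelengths initially within $\sqrt w$ of $p$, with lifts chosen near a lift of $p$. At most $2w^2L$ wavelengths are outside $B$. Let $p(r)$ be the average of $\tilde y_j(r)$ over $B$. Then $\|p(0)-p\|\le2w^{3/2}$ and
\[
p(r+1)-p(r)=h\big(1+\kappa+O(w^2)\big).
\]
Put $u_j=\tilde y_j-p(r)$ and $V=L^{-1}\sum_Bu_j^2$. We show by induction on $r$ that
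\begin{equation}\label{eq:IH}
V(r)\le w^3,\qquad |u_j(r)|\le2\sqrt w\quad(j\in B).
\end{equation}
This is true for $r=0$. If it holds at $r$, all but $2wL$ phases are at distance less than $2w$ from $p(r)$. Apply \eqref{eq:rank} to the lift in $[p(r)-2w,p(r)+1-2w)$. Any clean wavelength with $x_j(r)-p(r)\equiv e\in(2w,1-2w)$ has rank at least $(1-2w)L$, so
\begin{equation}\label{eq:drift}
u_j(r+1)-u_j(r)=h\big(e-y^*+O(w)\big).
\end{equation}
Thus $u_j$ moves towards $0$ if $j\in B$ and $|u_j|\geq3w$. All steps are at most $Ch\le w$, so the second part of \eqref{eq:IH} persists.

For the first part, use the lift in $[p(r)-\frac12,p(r)+\frac12)$. By \eqref{eq:rank}, $v_j=\kappa+\beta_{\rk(j)}+O(\sqrt w)$ on $B$. Let $e_j$ be $y_j$ minus its average over $B$, so that $|e_j-u_j|\le6a$. In order of rank, the partial sums of the $e_j$ form a convex sequence that vanishes at both ends and has minimum $-\frac12\sum_B|e_j|$. Their total is therefore at most $-\frac14|B|\sum_B|e_j|$. Summation by parts gives $\sum_Be_j\beta_{\rk(j)}\le-c\sum_B|e_j|$. For small $w$ it follows that $\sum_Bu_jv_j\le-c\sum_B|u_j|+CaL$. As $\sum_Bu_j=0$ and $h\le a$,
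\[
V(r+1)\le V(r)+\frac{2h}{L}\sum_Bu_jv_j+Ch^2\le(1-ch)V(r)+Cah .
\]
This completes the induction, and also gives $V(R)\le e^{-c\tau}+Ca\le Cw^4$.

\emph{Individual wavelengths.} Suppose that $|y_j-\tilde y_j|\le\eta\le y^*/8$ from round $r_0$ on. Suppose also that, for a suitable lift, $u_j(r_0)$ lies in $(y^*-1,y^*)$ at distance at least $2\eta+w^{2/3}/4$ from both endpoints. By \eqref{eq:drift}, as long as $|u_j|>2w+\eta$, the distance from $u_j$ to the endpoint of the same sign grows by a factor at least $1+h/2$ per round. This lasts at most $C\log(1/w)/h\le R-r_1$ rounds. Afterwards $|u_j|\le3w+\eta$. So
\[
\|x_j(R)-p(R)\|\le3w+2\eta<y^*/2 ,
\]
and $j$ is not stray relative to $p(R)$.

This applies in case (i) with $\eta=3a$, and in case (ii) with $\eta=y^*/8$. In case (iii), \eqref{eq:avg} shows that at most $4a/\eps$ rounds have $\pi_j(r)>1/2$. So $y_j$ advances by at most $4a$ before round $r_1$, while $p(r)$ advances by an amount between $3w^{2/3}$ and $Cw^{2/3}$. Hence $w^{2/3}\le y^*-u_j(r_1)\le Cw^{2/3}$, and the argument applies with $\eta=3a$.

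Finally, all but $2aL$ of the wavelengths outside $B$ are clean and in case (i), and so end within $4w$ of $p(R)$. Therefore
\[
\frac1L\sum_j\|x_j(R)-p(R)\|^2\le2V(R)+18a^2+32w^4+2a\le w^3 ,
\]
and $p(R)$ is a centre.
\end{proof}

\subsection{Leaving the locked set}
Put $\gamma=\exp(-w^{3/5}/\eps)$ and $T=\lceil\gamma^{-2}\rceil$. The exponent is chosen so that $w^{2/3}\ll w^{3/5}\ll w^{1/2}$.

\begin{proposition}\label{pr:exit}
For small $w$ there is $c_4>0$ such that, in the resonant regime, $x(0)\in\mathcal L$ implies
\[
\P\Big(x(TR)\notin\mathcal L,\ \max_{k<T}Q(kR)\le c_4\nu\Big)\le e^{-c_4\nu}.
\]
\end{proposition}

\begin{proof}
Consider $T$ successive blocks. Start from a centre given by the definition of $\mathcal L$. Update it after each block by Proposition~\ref{pr:block}, or arbitrarily if the hypotheses fail. Below, a \emph{pair} consists of a wavelength and a block.

\emph{Noise.} Let $S$ be a fixed set of pairs and $u\le1$. The probability that their blocks are good and that $M_j(0)>u$ for each of them is at most
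\begin{equation}\label{eq:noise}
\big(2e^{-cu^2/(\tau\eps)}\big)^{|S|}.
\end{equation}
Indeed, fix a sign for each pair. Use it as the weight of the terms $\xi_j(r)-\pi_j(r)$ of that pair until their signed sum exceeds $u/\eps$. Then apply \eqref{eq:M1} with $V=C\tau|S|/\eps$, as allowed by \eqref{eq:comp}. The same bound holds for $M_j(r_1)$ in one block, given the past at round $r_1$.

\emph{Rescues.} Say that a block \emph{fails} if it is good, starts with $n\geq aL/10$ trapped wavelengths, and has fewer than $\gamma L$ rescues. We claim that, given the past, a block fails with probability at most $e^{-\gamma L}$.

For each trapped $j$, consider the martingale
\[
H_j(r)=\prod_{r'<r:\ \pi_j(r')\le1/2}\frac{1-\xi_j(r')}{1-\pi_j(r')},\qquad r\le r_1 .
\]
Its final value is non-zero only if $j$ stalls. In a good block, \eqref{eq:comp} bounds $\sum_{r<r_1}\pi_j(r)$ by $V_1=Cw^{2/3}/\eps$. Then $H_j\le e^{2V_1}$, and its increments are $\pi_j(r)-\xi_j(r)$ times predictable factors at most $e^{2V_1}$. Apply \eqref{eq:M1} to these factors, divided by $e^{2V_1}$ and truncated at $1$. The probability that the block is good and $\sum_jH_j(r_1)\le n/2$ is at most $\exp(-ne^{-4V_1}/(16V_1))$.

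Otherwise, in a good block, $n'\geq ne^{-2V_1}/2$ trapped wavelengths stall. By \eqref{eq:noise}, the conditional probability that the block is good and at least half of them have $M_j(r_1)>a$ is at most
\[
2^{n'}\big(2e^{-ca^2/(\tau\eps)}\big)^{n'/2}\le e^{-n'}.
\]
For small $w$ we have $\gamma\le e^{-5V_1}$, and the claim follows for small $\eps$ and large $N$.

\emph{Accounting.} At most $\alpha NDTR$ pairs are not clean, and we take $\alpha$ so small that this is at most $aL/10$. Now discard the following four events.
\begin{enumerate}
\item Some block starts with $Q\le c_1\nu$ and is not good. By Proposition~\ref{pr:avg}, the probability is at most $Te^{-c_1\nu}$.
\item Some good block has at least $aL/10$ wavelengths that are not calm. By \eqref{eq:noise}, the probability is at most $T2^L(2e^{-ca^2/(\tau\eps)})^{aL/10}$.
\item At least $k=\lceil aL/10\rceil$ pairs in good blocks are wild. The probability is at most
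\[
\binom{LT}{k}\big(2e^{-c\sqrt w/\eps}\big)^k\le\big(20eTa^{-1}e^{-c\sqrt w/\eps}\big)^k\le e^{-ck\sqrt w/(2\eps)} .
\]
\item At least $T/2$ blocks fail. The probability is at most $2^Te^{-\gamma LT/2}\le2^Te^{-L/(2\gamma)}$.
\end{enumerate}
Since $T$ does not depend on $N$, the total is at most $e^{-c_4\nu}$ for some $c_4\le c_1$ that depends only on $s,D,w$.

Suppose that none of these events occurs and that $Q\le c_4\nu$ at the start of each block. By induction, Proposition~\ref{pr:block} applies to every block. Indeed, by (ii) a new stray can only come from a pair that is wild or not clean. There are at most $aL/5$ such pairs, so there are never more than $7aL/10$ strays.

By (iii) each clean rescue removes a stray, so there are fewer than $L$ rescues in all. At most $1/\gamma\le T/2$ blocks have $\gamma L$ rescues or more, and fewer than $T/2$ blocks fail. Some block therefore starts with fewer than $aL/10$ trapped wavelengths. By (i), at most $aL/5$ clean wavelengths are stray at its end. The pairs that are wild or not clean add at most $aL/5$ strays from that block on. Hence $x(TR)\in\mathcal L$.
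\end{proof}

\subsection{The steady state}
\begin{proof}[Proof of Theorem~\ref{th:lock}]
Fix $w\le\delta/2$ small enough for Proposition~\ref{pr:exit}, and apply Proposition~\ref{pr:enter} with $c_2=c_4/4$. For small $\eps$ we have $R'\le TR$.

Suppose first that $Q(0)\le\nu$, and let $P_k=\P(x(kTR)\notin\mathcal L)$. For $t\geq C\nu$ and $u\in\{c_3,c_4\}$, Proposition~\ref{pr:back}(a) gives $\P(Q(t)>u\nu)\le e^{-3u\nu/4}$. Let $kTR\geq C\nu$. The probability of being in $\mathcal L$ at time $kTR$ and outside it at time $(k+1)TR$ is at most
\[
e^{-c_4\nu}+Te^{-3c_4\nu/4}\le e^{-2c_2\nu}.
\]
By Proposition~\ref{pr:enter}, applied to the last $R'$ rounds, the opposite transition has probability at least $e^{-c_2\nu}(P_k-e^{-3c_3\nu/4})$. Thus
\[
P_{k+1}\le(1-e^{-c_2\nu})P_k+e^{-c_2\nu}\big(e^{-c_2\nu}+e^{-3c_3\nu/4}\big).
\]
Recall that $\nu=N/\eps$ with $\eps$ small. It follows that there is a deterministic integer $T^*$ such that $\P(x(T^*)\notin\mathcal L)\le e^{-2N}$ for every initial state with $Q(0)\le\nu$.

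For a general initial state, apply this at time $t-T^*$. For large $t$, Proposition~\ref{pr:back}(a) gives $\P(x(t)\notin\mathcal L)\le e^{-2N}+C^Ne^{-\nu}\le e^{-N}$. The bound on the rate follows from Proposition~\ref{pr:back}(c).
\end{proof}

\section{Evaluation}\label{sec:eval}
The table gives the maximal load $\lambda_id_i$ of a special ONU with $\Delta_i=1$, for $s=1/2$. The entries are the limiting values of the two formulas in the resonant regime.
\begin{center}
\begin{tabular}{l|cccc}
grant $d_i$ & 0.1 & 0.9 & 1.1 & 20/3\\ \hline
mean field formula \eqref{eq:MF} & 0.048 & 0.310 & 0.355 & 0.769\\
Theorem~\ref{th:cap} & 0.039 & 0.349 & 0.307 & 0.777
\end{tabular}
\end{center}
A larger grant can lower capacity, because a visit that just overruns a burst must wait for the next one. The mean vacation of a saturated ONU is close to $1/\lambda_i^*-\Delta_i-d_i$. It depends on the ONU, contrary to the mean field assumption. With a common overhead, the ratio of predicted to true capacity approaches $2$ as $s\to1$ and $d_i\to0$. It is unbounded if $\Delta_i$ also tends to $0$.

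The fibre need not be lightly used. As noted in~\cite{AFRR}, the grant of a permanently backlogged queue acts as additional overhead. The theorems thus also apply when each ordinary ONU has such a queue, with a common grant, next to its light Poisson queue. The unit of time is then the sum of this grant and the overhead, and utilization can be arbitrarily close to $1$.

These results do not conflict with the simulations of~\cite{AFRR}, where every packet lasts $20/3$ overheads. Moreover, the network sizes and locking times required by the proof are very large. We make no quantitative claim about a PON with a hundred ONUs.

\section{Conclusion}\label{sec:conc}
Random polling and a large number of wavelengths do not suffice to decouple the ONUs of a WDM PON. With constant overhead, and light traffic whose packet duration is just above a multiple of it, the wavelengths synchronize from every initial state. The capacity available to a small fraction of heavy users then differs from the mean field value by an amount that does not vanish as the network grows.

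Any general proof of \eqref{eq:MF} must therefore impose conditions beyond those of the model in~\cite{AFRR}. We have not treated periodic polling or Poisson traffic that is heavy at most ONUs, nor determined the full set of packet durations for which locking occurs.

\end{document}
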